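# On the Number of Pareto Optimal Solutions to Sampled Stochastic Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the sample average approximation, with $N$ scenarios, of a stochastic mathematical program with equilibrium constraints that has $q$ objectives and $n$ design variables. We ask how many Pareto optimal solutions it has when the equilibrium is not unique. Each scenario is assumed to have boundedly many equilibria, with bounded objective vectors whose differences have a continuous density that is positive at zero. First, let $d=q-1-n\ge1$, and let the design enter through an additive, smooth and strongly convex cost. We show that the expected number of Pareto optimal equilibrium selections, integrated over nondegenerate designs against a compactly supported weight, is asymptotic to an explicit multiple of $(\pi^2N^2/(6d\log N))^d$. Each design variable thus removes one factor $N^2/\log N$. We also find the limiting mean density of these solutions on the true Pareto front. Second, for a finite design set, we obtain the exact asymptotics of the expected total count without additivity, under a condition that excludes ties between designs.

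**Keywords:** Stochastic mathematical program with equilibrium constraints, Multiple equilibria, Sample average approximation, Pareto optimality

# 1 Introduction

A physical or economic system often has several equilibria under the same conditions. In a stochastic mathematical program with equilibrium constraints (SMPEC) ([1]), the convention is to select the equilibrium that is best for the upper level. With one objective, this is done scenario by scenario. With several objectives there is no best equilibrium, and a loss in one scenario can be traded against a gain in another.

Cromvik and Patriksson [2] introduce the multiobjective SMPEC, study its stability when the equilibrium is unique, and propose sample average approximation (SAA) for solving SMPECs. Under uniqueness, each design has one response. Without it, $N$ scenarios give each design exponentially many. We ask how many of these are Pareto optimal, where they lie, and how the answer depends on the freedom in the design.

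We give an asymptotic formula for the expected number, including its constant. Its exponent is the dimension of the Pareto front minus the number of design variables. The formula requires a continuous design to enter additively, while a finite design set may interact with the equilibria in a general way.

The consistency of SAA for multiobjective programs has been studied in, for example, [3, 4]. Pareto optima have been counted for random 0–1 programs, which correspond to two equilibria and no design. For two objectives, see [5, 6]. For $q$ objectives, Moitra and O'Donnell [7] prove the upper bound $O(N^{2(q-1)})$ (see also [8]), and Goyal and Rademacher [9] prove the lower bound $\Omega(N^{q-1})$. These are bounds on the order of growth. Our subjects are the exact constant, the limiting density and the effect of a continuous design.

Two earlier ideas are used. From [6, 7] we take the resampling of one item in which a Pareto optimum differs from a neighbor. We turn this bound into an identity by recording the number of such items, which is typically $(6d/\pi^2)\log N$. To find that number, we use a subset-sum covering lemma of the kind developed by Lueker [10, 11] and by Dyer and Frieze [12], here with a sharp threshold.

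Section 2 introduces the model, and Section 3 states the main result. In Section 4, we describe the sampled front locally, and in Section 5 we complete the proof. Section 6 treats finite design sets, and Section 7 lists open questions.

# 2 Multiobjective SMPECs with Several Equilibria

## 2.1 The Model and Its Discretization

Let $(\Omega,\Theta,P)$ be a probability space and $Y$ a polyhedron, and put $S(x,\omega):=\{y\mid -F(x,y,\omega)\in N_Y(y)\}$. For $f$ with values in $\mathbb R^q$, consider

$$(\mathrm{SMOPEC}_\Omega)\qquad \min_{(x,y(\cdot))}\ \mathbb E[f(x,y(\omega),\omega)]\quad\text{s.t.}\quad x\in X,\ \ y(\omega)\in S(x,\omega)\ \ P\text{-a.s.}$$

For an iid sample $\omega^1,\dots,\omega^N$, its discretization is

$$(\mathrm{SMOPEC})^N\qquad \min\ \hat f_N:=\frac1N\sum_{i=1}^Nf(x,y^i,\omega^i)\quad\text{s.t.}\quad x\in X,\ \ y^i\in S(x,\omega^i).$$

The elements of $V(x,\omega):=f(x,S(x,\omega),\omega)$ are called *outcomes*, and equilibria with the same outcome are identified. A *response* $s$ selects one outcome in every scenario. Let $\mathcal P_N(x)$ be the set of responses $s$ for which $(x,s)$ is Pareto optimal in $(\mathrm{SMOPEC})^N$.

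## 2.2 Assumptions

The first assumption concerns a random finite set $V(\omega)=\{v^1,\dots,v^r\}\subset\mathbb R^q$, labeled in uniformly random order.

**Assumption A**

(A1) There are constants $r_0$ and $K$ with $1\le r\le r_0$ and $|v^j|\le K/2$.

(A2) For each $r\ge2$, on the event that $V$ has $r$ elements, $(v^2-v^1,\dots,v^r-v^1)$ has a continuous subprobability density $p_r$ on $\mathbb R^{q(r-1)}$.

(A3) $p_r(0)>0$ for some $r\ge2$.

**Assumption B**

(B1) $X\subset\mathbb R^n$ is compact and convex with nonempty interior, and $d:=q-1-n\ge1$.

(B2) $V(x,\omega)=\varphi(x)+V(\omega)$, where each $\varphi_j$ is $C^2$ near $X$ with a positive definite Hessian.

We allow $n=0$, in which case $X$ is a point and $dx$ is a unit mass.

For example, take $Y=\mathbb R$, $F=(y-h(x))(y-h(x)-1)$ and $f=\varphi(x)+(y-h(x))\omega$, with $\omega\in\mathbb R^q$. Then $V(\omega)=\{0,\omega\}$. Assumption A holds if $\omega$ has a continuous, compactly supported density that is positive at zero.

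## 2.3 The Pareto Front of the Continuous Problem

Let $\Lambda:=\{\lambda\in\mathbb R^q_+\mid|\lambda|=1\}$, with surface measure $d\lambda$, and let $\mathbf 1$ be a vector of ones. Define

$$p(\lambda,u):=\sum_{r\ge2}r(r-1)\int_{\{\lambda\cdot u_l>\lambda\cdot u,\ l\ge3\}}p_r(u,u_3,\dots,u_r)\,du_3\cdots du_r,\qquad a(\lambda):=\int_{\lambda^\perp}p(\lambda,u)\,du .$$

On $\{\lambda\cdot u>0\}$, $p(\lambda,\cdot)$ is the density of the second-best outcome minus the best one, for the weight $\lambda$. The function $p$ is continuous, vanishes for $|u|>K$, and is bounded below near $u=0$. Exchanging the labels 1 and 2 shows that it is even on $\lambda^\perp$.

Let $x(\lambda)$ minimize $\lambda\cdot\varphi$ over $X$, and let $v(\lambda)$ minimize $\lambda\cdot v$ over $V$. Put $B(x):=\nabla\varphi(x)\in\mathbb R^{q\times n}$ and $\zeta(\lambda):=\varphi(x(\lambda))+\mathbb E v(\lambda)$.

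**Lemma 2.1 (The True Front)** *Let Assumptions A and B hold. The map $\zeta$ is Lipschitz and injective, and $\zeta(\Lambda)$ is the Pareto front of $(\mathrm{SMOPEC}_\Omega)$. Where $x(\lambda)\in\operatorname{int}X$, its derivative on $\lambda^\perp$ is $-M(\lambda)$, where*

$$M(\lambda):=B\Big(\sum_j\lambda_j\nabla^2\varphi_j\Big)^{-1}B^T+\frac12\int_{\lambda^\perp}uu^Tp(\lambda,u)\,du .$$

*Here $B$ and the Hessians are evaluated at $x(\lambda)$, and $M(\lambda)$ is regarded as an operator on $\lambda^\perp$.*

**Proof.** By (A2), $P$ has no atoms on $\{r\ge2\}$. The selections of $V$ therefore have a convex set of means, equal to $\mathbb E\operatorname{conv}V$ ([13]). Hence the attainable set plus $\mathbb R^q_+$ is convex, and each $\lambda\in\Lambda$ has the unique attainable minimizer $\zeta(\lambda)$. This identifies the front. If $\lambda\ne\lambda'$, then $v(\lambda)\neq v(\lambda')$ with positive probability by (A3), so $\zeta$ is injective.

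Strong convexity makes $x(\cdot)$ Lipschitz, and differentiating $B^T\lambda=0$ gives the first term of $M$. Now replace $\lambda$ by $\lambda+\tau e$, with $e\perp\lambda$. The second-best outcome overtakes the best when $0<\lambda\cdot u<-\tau e\cdot u$, and a third outcome interferes with probability $O(\tau^2)$. The derivative of $\mathbb Ev$ is therefore $\int_{\lambda^\perp}u(-e\cdot u)_+p\,du=-\frac12\int_{\lambda^\perp}u(u\cdot e)p\,du$, which is continuous. □

# 3 The Number of Pareto Optimal Solutions

Let $X^\circ$ be the set of *nondegenerate designs*, that is, the points $x\in\operatorname{int}X$ at which all $n\times n$ minors of $B(x)$ are nonzero. For such $x$, every vertex of the polytope $\{\nu\ge0\mid B^T\nu=0,\ \mathbf 1\cdot\nu=1\}$ has a support $I$ of size exactly $n+1$. Denote this vertex by $\nu_I$, and let $\mathcal I(x)$ be the family of these supports. It is locally constant in $x$.

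With $B_I$ denoting the rows of $B$ in $I$, put

$$w_I(x):=|\det(B_I(x),\mathbf 1)|>0,\qquad W(\lambda):=\sum_{I\in\mathcal I(x(\lambda))}w_I(x(\lambda))\prod_{i\in I}\lambda_i .$$

If $x(\lambda)\in X^\circ$, then $\lambda$ is a nonnegative combination of the $\nu_I$, so $W(\lambda)>0$.

**Theorem 3.1 (Asymptotic Number and Density of Pareto Optimal Solutions)** *Let Assumptions A and B hold. Let $\chi$ be continuous on $X\times\mathbb R^q$ and vanish unless $x$ lies in a given compact subset of $X^\circ$. Then*

$$\lim_{N\to\infty}\Big(\frac{6d\log N}{\pi^2N^2}\Big)^d\,\mathbb E\int_X\sum_{s\in\mathcal P_N(x)}\chi\big(x,\hat f_N(x,s)\big)\,dx=\int_\Lambda\chi(x(\lambda),\zeta(\lambda))\,\kappa(\lambda)\,d\lambda,$$

*where*

$$\kappa(\lambda):=a(\lambda)^d\,\det M(\lambda)\,\frac{\lambda_1\cdots\lambda_q\,(\lambda_1+\dots+\lambda_q)}{W(\lambda)} .$$

For $n=0$, the last factor is $\lambda_1\cdots\lambda_q$, and $\chi\equiv1$ gives the total count. For instance, let $q=2$ and $V=\{0,\omega\}$, where $\omega$ has density $\frac2\pi(1-|\omega|^2)_+$. Then $a=16/(3\pi)$ and $M=8/(15\pi)$, and the expected count is asymptotic to $32N^2/(135\log N)$.

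The stability analysis in [2] is based on weighted sums. The normalized weights that select a given $x\in X^\circ$ form a polytope of dimension $d$, which the $O(N)$ tie hyperplanes cut into $O(N^d)$ cells. Away from ties, weighted sums therefore generate only $O(N^d)$ responses per design, a vanishing fraction of the number in Theorem 3.1.

# 4 The Sampled Front near a Fixed Weight

By a partition of unity, we may assume that $\chi$ is supported in $\operatorname{int}X_0\times\mathbb R^q$, where $X_0\subset\operatorname{int}X_1$ are closed balls in $X^\circ$. The family $\mathcal I$ is constant on $X_1$. If it is empty, the $\varphi_j$ have a common descent direction at every point of $X_1$, and both sides in the theorem vanish. Assume therefore that $\mathcal I\neq\emptyset$, and put $\Lambda_1:=\{\lambda\in\Lambda\mid x(\lambda)\in X_1\}$.

We write

$$L:=\log N,\quad H:=\frac{6dL}{\pi^2},\quad\rho:=\sqrt L,\quad R:=2(d+2)\rho,\quad\eta:=L^{-d-1}.$$

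Fix a small $\varepsilon>0$, and let $N$ be large. The constants $c_0,C>0$ may change from line to line, but do not depend on $N$, $\lambda$ or $\varepsilon$. An event holds *with high probability* (whp) if it fails with probability at most $N^{-\gamma}$, where $\gamma>0$ may depend on $\varepsilon$ but not on $\lambda$.

Fix a $1/N$-net of $\Lambda$ with at most $CN^{q-1}$ points. A net point is *admissible* if it lies in $\Lambda_1$ and all its components are at least $\eta$.

## 4.1 Regular Samples

Fix an admissible $\lambda$. Let $\Pi$ be the orthogonal projection onto the $d$-dimensional space orthogonal to $\lambda$ and to the range of $B(x(\lambda))$.

In scenario $i$, let $u_i$ be the second-best outcome minus the best, and call $g_i:=N\lambda\cdot u_i$ the *gap*. Scenarios with one outcome have $g_i=\infty$. For a set $T$ of scenarios, write $g(T):=\sum_Tg_i$ and $u(T):=\sum_Tu_i$. Put

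$$\beta:=\frac{a(\lambda)}H,\qquad E_0:=\frac{dL}{2\beta},$$

so that $E_0$ is of order $L^2$.

The gap and the component of $u_i$ in $\lambda^\perp$ have the joint density $N^{-1}p(\lambda,u+g\lambda/N)$. This has three consequences.

(F1) The density of $g_i$ is at most $C/N$, and it equals $(a(\lambda)+o(1))/N$ on $[0,L^3]$.

(F2) Given a value $g_i\le L^3$, the vector $u_i$ has mean $o(1)$. The density of $\Pi u_i$ is then at most $C$, and it is at least $c_0$ on a ball of fixed radius $2\delta$ about the origin.

(F3) Let $\psi$ be continuous with $|\psi(t)|\le Ce^{-t/2}$. By Bernstein's inequality, the sum of $\psi(\beta g_i)$ over a fixed set of $(\theta+o(1))N$ scenarios is whp within any fixed multiple of $L$ of $\theta H\int_0^\infty\psi$.

We will use the integrals

$$\int_0^\infty\log(1+e^{-t})\,dt=\int_0^\infty\frac{t\,dt}{1+e^t}=\frac{\pi^2}{12},\qquad\int_0^\infty\frac{2e^t\,dt}{(1+e^t)^2}=1 .$$

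For $b>0$, let $\Gamma_b$ be the law of a random subset of a given group of scenarios that contains each $i$ independently with probability $1/(1+e^{bg_i})$. Thus

$$-\log\Gamma_b(T)=b\,g(T)+\sum_i\log(1+e^{-bg_i}).\tag{1}$$

**Definition 4.1** *A set $A$ of $N-d$ scenarios is regular for $\lambda$ if the following conditions hold.*

(R1) *The sums over $A$ of $\log(1+e^{-\beta g_i})$ and of $2e^{\beta g_i}/(1+e^{\beta g_i})^2$ are within $\varepsilon L$ of $dL/2$ and of $H$, respectively.*

(R2) *No scenario in $A$ has three outcomes whose weighted values are within $L^3/N$ of the best value.*

(R3) *For each $w$ in the range of $\Pi$ with $|w|\le R$, there is a set $T\subset A$ with $g(T)\le(1+\varepsilon)E_0$, $|u(T)|\le\varepsilon L$ and $|\Pi u(T)-w|\le1/N$.*

(R4) $|N^{-1}\sum_Av_i(\lambda)-\mathbb Ev(\lambda)|\le\varepsilon$.

**Lemma 4.1 (Regularity)** *A fixed set $A$ is regular whp.*

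**Proof.** Condition (R1) follows from (F3), and (R4) from Hoeffding's inequality. Condition (R2) fails with probability $O(L^6/N)$. It remains to prove (R3).

Take $\theta>0$ small compared with $\varepsilon$, and set aside three reserve groups of $\lfloor\theta N\rfloor$ scenarios each. A reserve scenario is *usable* if $g_i\le L$ and $|\Pi u_i|\le2\delta$. In the third group we require $|\Pi u_i|\le\delta/2$ instead. Whp each group has between $c_0\theta L$ and $C\theta L$ usable members. Given which scenarios are usable, their vectors $\Pi u_i$ are independent, with densities between $c_0$ and $C$ on the respective balls. Any set of them adds at most $C\theta L^2$ to $g(T)$ and $C\theta L$ to $|u(T)|$.

The constants $\theta',\xi>0$ below are chosen small compared with $\theta$.

*Step 1: a set of not too small volume.* On the main group, consider $\Gamma_b$ with $b=\beta/(1+\varepsilon/4)$. By (F3), whp the mean of $g(T)$ under $\Gamma_b$ is at most $(1+0.6\varepsilon)E_0$, and the mean of (1) is at least $(1+\varepsilon/8)dL$. Moreover, $|T|$ and $b\,g(T)$ have means and variances $O(L)$.

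By Chebyshev's inequality, at least half of the mass of $\Gamma_b$ lies on sets with

$$g(T)\le(1+0.7\varepsilon)E_0,\qquad |T|\le CL,\qquad \Gamma_b(T)\le N^{-d}/2.$$

There are thus at least $N^d$ such sets. Choose $N^d$ of them, as a function of the gaps, and condition on the gaps.

By (F2), Hoeffding's inequality and Markov's inequality, whp at least half of the chosen sets satisfy $|u(T)|\le\theta'L$. Keep only those. For $T\ne T'$, conditioning on all but one vector in the symmetric difference gives

$$P\big(|\Pi u(T)-\Pi u(T')|\le1/N\big)\le CN^{-d}.$$

Hence whp there are at most $N^{d+\xi}$ such close pairs, including the pairs $T=T'$.

By the Cauchy–Schwarz inequality, the balls of radius $1/(2N)$ about the retained points $\Pi u(T)$ have a union of volume at least $c_0N^{-\xi}$. Some ball of radius $\delta/2$, centered within $\theta'L+1$ of the origin, therefore contains a part $Z$ of this union with volume at least $N^{-2\xi}$.

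*Step 2: moving the set.* Fix a target $w_0$ with $|w_0|\le R$. Go through the usable members of the first group. While the center of the ball is more than $\delta/2$ from $w_0$, translate the ball and $Z$ by $\Pi u_i$ whenever this reduces the distance by at least $\delta/8$. Each trial succeeds with conditional probability at least $c_0$. Since $\theta'$ is small, whp the process ends with $Z$ inside the ball $O$ of radius $\delta$ about $w_0$.

*Step 3: enlarging the set.* For each usable member of the second group, replace $Z$ by $O\cap(Z\cup(Z+\Pi u_i))$. Let $z:=|Z|/|O|$. The increment of $z$ is at most $\min\{z,1-z\}\le2z(1-z)$, and by Fubini's theorem its conditional mean is at least $c_0z(1-z)$. So, with probability bounded below, each step multiplies the odds $z/(1-z)$ by a fixed factor greater than one. Whp the total factor is at least $N^{c_0\theta}$. For small $\xi$, this gives $|O\setminus Z|\le N^{-\xi}$.

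*Step 4: covering every point.* Let $|w-w_0|\le\delta/2$. Each usable member of the third group has $w-\Pi u_i\notin Z$ with probability at most $CN^{-\xi}$, independently of the others. All of them fail with probability less than $N^{-d-1}$. Take a union bound over a $1/(2N)$-net of such points $w$, and then over $O(R^d)$ targets $w_0$. This proves (R3). □

## 4.2 Flatness and Distances between Responses

Consider the first $N-k$ scenarios, where $0\le k\le d$. Let $z(s)$ be the sum of the elements of $V(\omega^i)$ selected by $s$, and define

$$G:=\varphi(X)+\mathbb R^q_+,\qquad D(s):=z(s)+NG,\qquad D:=\bigcup_sD(s),\qquad z_\lambda:=N\varphi(x(\lambda))+\sum_iv_i(\lambda).$$

The set $G$ is closed and convex. We call $\lambda\cdot(c-z_\lambda)$ the *depth* of a point $c$. If $c=z(s)+N\varphi(x)+t$ with $x\in X$ and $t\ge0$, then the depth is a sum of three nonnegative terms:

$$\lambda\cdot\Big(z(s)-\sum_iv_i(\lambda)\Big)+N\lambda\cdot\big(\varphi(x)-\varphi(x(\lambda))\big)+\lambda\cdot t.\tag{2}$$

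The second term is at least $c_0N|x-x(\lambda)|^2$.

Let $\operatorname{ham}(s,s')$ be the number of scenarios in which two responses differ. Put $\ell:=CL^2/(\eta N)$.

**Lemma 4.2 (Local Structure)** *Suppose that the sample contains a regular set for $\lambda$. Let $U$ be the ball of radius $R-\rho$ about $z_\lambda$, and let $E_1:=(1+C\varepsilon)E_0$.*

(a) *Points of negative depth are outside $D$. Points of $U$ with depth greater than $E_1/N$ are interior to $D$.*

(b) *If $z(s)+N\varphi(x)+t\in U\cap\partial D$ with $x\in X$ and $t\ge0$, then $|x-x(\lambda)|\le CL/N$ and $|t|\le\ell$.*

(c) *Let $\mathcal S$ be the set of responses $s$ such that $D(s)$ meets $U\cap\partial D$. All but $CN^{d-2\varepsilon}$ of them are typical, in the sense that*

$$\operatorname{ham}(s,s')=(1+O(\sqrt\varepsilon))H\quad\text{for all but }CN^{d-2\varepsilon}\text{ of the }s'\in\mathcal S.$$

**Proof.** (a) The first statement follows from (2). Let $c\in U$, put $\tau:=(2+C\varepsilon^2L^2)/N$, and let $w$ be the component of $c-z_\lambda-\tau\mathbf 1$ in $\lambda^\perp$. Apply (R3) to $\Pi w$. Choose $h$ so that $Bh$ is the component of $w-u(T)$ in the range of $B=B(x(\lambda))$. Then $|h|\le C\varepsilon L$.

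Use the second-best outcomes on $T$, the best outcomes elsewhere, and the design $x(\lambda)+h/N$. By Taylor's formula, this gives a point

$$y=z_\lambda+w+g(T)\lambda/N+\Delta\in D,\qquad|\Delta|<\tau .$$

If $c$ has depth $e$, then

$$c-y=\tau\mathbf 1-\Delta+\big(e-g(T)/N-\tau\lambda\cdot\mathbf 1\big)\lambda.$$

This vector is strictly positive when $e>E_1/N$.

(b) This follows from (a) and (2).

(c) By (a), (2) and (R2), a response in $\mathcal S$ is described on the regular set $A$ by the set $T$ on which it is second best, and $g(T)\le E_1$. The at most $d$ other scenarios change cardinalities by a bounded factor and distances by at most $d$. By (1) and (R1), each such $T$ satisfies $\Gamma_\beta(T)\ge N^{-d-C\varepsilon}$.

Let $\pi_i:=1/(1+e^{\beta g_i})$. For fixed $T$ and for $T'$ with law $\Gamma_\beta$, the size $|T\triangle T'|$ has mean

$$\Phi(T)=\sum_A\pi_i+\sum_T(1-2\pi_i).$$

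When $T$ has law $\Gamma_\beta$, the mean of $\Phi(T)$ is $\sum_A2\pi_i(1-\pi_i)$, which is within $\varepsilon L$ of $H$. Both random variables are sums of independent terms bounded by one, with variance at most $\sum_A\pi_i\le CL$.

By Bernstein's inequality, each deviates from its mean by more than $C_1\sqrt\varepsilon L$ with probability at most $2N^{-c_0C_1^2\varepsilon}$. Multiplying by $N^{d+C\varepsilon}$ bounds the number of exceptional sets. A large constant $C_1$ gives the claim. □

# 5 Proof of the Counting Formula

We relate Pareto optimal solutions to faces of $\partial D$, raising the dimension by one at a time until only the area of the front remains.

## 5.1 Faces and Good Points

Fix $I\in\mathcal I$, and list its complement as $j_1,\dots,j_d$. At *level* $k$ we use the first $N-k$ scenarios. An *element* of level $k$ is a triple $(s,x,t)$ with

$$x\in X_0,\qquad t=t_1e_{j_1}+\dots+t_ke_{j_k},\qquad 0\le t_l\le\rho,$$

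such that its *position* $c:=z(s)+N\varphi(x)+t$ lies in no $D(s')$ with $s'\ne s$. Let $\mu_k$ be counting measure in $s$ times Lebesgue measure in $(x,t)$, restricted to elements. Put

$$m^I_k(\chi):=\mathbb E\int\chi(x,c/N)\,d\mu_k .$$

We omit $I$ while it is fixed. Positions are $O(N)$, so test functions may be taken bounded and uniformly continuous.

The design $x$ is the unique minimizer of $\nu_I(x)\cdot\varphi$, and $\nu_I(x)\cdot t=0$. Hence $c\in\partial D$, and $c$ determines $(s,x,t)$, even among elements belonging to different sets $I$.

For $s'\ne s$, the difference $z(s)-z(s')$ has a density, while $\partial G$ is a null set. For each $x\in X_0$, the elements of level 0 are therefore almost surely the Pareto optimal solutions. So $m_0(\chi)$ is the expectation in Theorem 3.1.

An element of level $k$ is *good* if $|c-z_\lambda|\le2(d-k+1)\rho$ for some admissible $\lambda$ for which the sample at that level contains a regular set. Otherwise it is *bad*. Let $b_k$ be the expected $\mu_k$-measure of the bad elements.

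## 5.2 Removing One Scenario

Fix $1\le k\le d$, and put $j:=j_k$. At level $k$, let $\sigma$ be the measure on the lowest points $w$ of $D$ on lines parallel to $e_j$ that projects to Lebesgue measure on $e_j^\perp$. Let $s_w$ be a response with $w\in D(s_w)$. For an element $(s,x,t)$ with position $c$, define

$$\Xi:=\int\frac{\tilde p(c,c-w)}{1+\operatorname{ham}(s,s_w)}\,\sigma(dw),$$

where

$$\tilde p(c,u):=\sum_{r\ge2} r(r-1)\int_{\{c-u_l\notin D,\ l\ge3\}}p_r(u,u_3,\dots,u_r)\,du_3\cdots du_r .$$

Since $\tilde p$ is bounded and vanishes for $|u|>K$, we have $\Xi\le C$.

**Lemma 5.1 (Removal Identity)** *We have $b_{k-1}\le CNb_k$ and*

$$m_{k-1}(\chi)=(N-k+1)\,\mathbb E\int\chi(x,c/N)\,\Xi\,d\mu_k+O(m_k(1))+o(m_{k-1}(1)).$$

*For $\chi\equiv1$, the last term is absent.*

**Proof.** Take an element of level $k-1$. Let $\tau>0$ be the first time at which $c+\tau e_j$ enters a set $D(s')$ with $s'\neq s$. Call the element *blocked* if $\tau<\rho$, and *free* otherwise.

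For fixed $(x,t)$, the blocker $s'$ is almost surely unique. Indeed, two blockers differ in some scenario, and there one of them also differs from $s$. By (A2), the difference between its outcome and that of $s$ has a density, given the differences for the other outcomes. Translating it along $e_j$ changes the entry time of this blocker only.

Delete the last scenario from a free element, and add any $t_k\in[0,\rho)$ in the direction $e_j$. This gives elements of level $k$, and the map is at most $r_0$-to-one. The free elements therefore have expected measure at most $r_0m_k(1)/\rho$.

For a blocked element, write

$$1=\sum_i\frac{\mathbb 1\{s_i\ne s_i'\}}{\operatorname{ham}(s,s')}.$$

By exchangeability, it suffices to compute the term of the last scenario and multiply by $N-k+1$. If that scenario has $r$ outcomes, we may assume that $s$ selects $v^1$ and $s'$ selects $v^2$, at the price of a factor $r(r-1)$.

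Condition on the other scenarios, and let $D$ now refer to them. Put $u:=v^2-v^1$, $u_l:=v^l-v^1$ and $\tilde c:=c+\tau e_j-v^1$. Up to null sets, the configurations being counted are exactly those in which:

- $\tilde c$ is the position of an element of level $k$ with $t_k=\tau$;
- $w:=\tilde c-u$ is the lowest point of $D$ on its line parallel to $e_j$;
- $\tilde c-u_l\notin D$ for all $l\ge3$.

Necessity follows from the uniqueness of the blocker. Sufficiency follows because the complement of each $D(s')$ is preserved by translation along $-e_j$.

Fix $x,t_1,\dots,t_{k-1}$. The components of $u$ other than $u_j$ determine the line of $w$, and $u_j$ then differs from $t_k$ by a constant. Hence $du=dt_k\,\sigma(dw)$. The distance from the element to its blocker is one plus the distance between their restrictions to the other scenarios. Integration against $p_r$ thus produces $\Xi$. Since $|c-\tilde c|\le\rho+K$, replacing $c$ by $\tilde c$ in $\chi$ costs $o(m_{k-1}(1))$.

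Finally, badness is a symmetric function of the scenarios. If the element of level $k$ in either construction is good, then so is the original element. This is because the regular set is retained, and the distance to $z_\lambda$ grows by at most $\rho+K\le2\rho$. Repeating the computation for bad elements and using $\Xi\le C$ gives $b_{k-1}\le CNb_k$. □

## 5.3 Bad Points

The boundary $\partial D$ is a graph over $\mathbf 1^\perp$. By the *area* of a subset we mean the measure of its projection onto $\mathbf 1^\perp$. At level $d$, the map from $(x,t)$ to the projection of $c$ has Jacobian

$$N^nw_I(x)/\sqrt q\ \ge\ c_0N^n.\tag{3}$$

Consequently, $m_d(1)\le CN^d$.

The Shapley–Folkman lemma ([14]) states that every point in the convex hull of a sum of sets in $\mathbb R^q$, each of diameter at most $K$, is within $qK$ of the sum. Hence, for $c\in\partial D$, there is a $\tau\in[0,qK]$ with $c-\tau\mathbf 1\in\partial\operatorname{conv}D$. We call a normal $\lambda\in\Lambda$ at that point a *weight of $c$*. For this weight, each term in (2) is at most $C$. In particular,

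$$|x-x(\lambda)|\le CN^{-1/2},\qquad\lambda\cdot t\le C.\tag{4}$$

**Lemma 5.2 (Bad Points Are Negligible)** *For $0\le k\le d$, we have $b_k\le C\eta N^{2d-k}$.*

**Proof.** By Lemma 5.1 and (3), it suffices to show that the bad positions of level $d$ have expected area at most $C\eta N^{q-1}$. Let $c$ be such a position, with weight $\lambda$.

Suppose first that $\min_j\lambda_j\ge2\eta$. By (4), a nearest net point $\lambda'$ is admissible. The point $c-\tau\mathbf 1$ is the sum of $N\varphi(x(\lambda))$ and convex combinations of $\lambda$-best outcomes. Therefore

$$|c-z_{\lambda'}|\le C+Kn_{\lambda'},$$

where $n_{\lambda'}$ is the number of scenarios with gap at most $K$ for $\lambda'$. This is a binomial variable with bounded mean.

Since $c$ is bad, either the sample is not regular for $\lambda'$ or $C+Kn_{\lambda'}>2\rho$. By Lemma 4.1, this event has probability at most $N^{-\gamma}+Ce^{-c_0\rho}\le\eta^2$. The area assigned to $\lambda'$ is at most $C(1+n_{\lambda'})^{q-1}$. The Cauchy–Schwarz inequality and summation over the net give the bound.

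Suppose next that $\min_j\lambda_j<2\eta$. Cover this strip of $\Lambda$ by $C\eta^{2-q}$ balls of radius $\eta$, and let $\lambda'$ be the center of one that contains $\lambda$. Let $n'$ be the number of scenarios with gap at most $(K+1)\eta N$ for $\lambda'$. This is a binomial variable with mean $O(\eta N)$.

In every other scenario, departing from the $\lambda'$-best outcome adds at least $\eta$ to the first term of (2). So at most $C/\eta$ such departures occur. Together with (4), this gives

$$|c-z_{\lambda'}|\le C(n'+\eta N).$$

Each ball thus accounts for an expected area of at most $C(\eta N)^{q-1}$, and the total is at most $C\eta N^{q-1}$. □

## 5.4 The Recursion

By Lemma 2.1, a continuous function on $\Lambda_1$ can be regarded as a function on $\zeta(\Lambda_1)$, and then extended continuously to $\mathbb R^q$. We use this convention for $\alpha_j(\lambda):=a(\lambda)\lambda_j$. Put $Q_k:=N^d(N/L)^{d-k}$.

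**Lemma 5.3 (One Step)** *We have $m_k(1)=O(Q_k)$ for $0\le k\le d$. For $1\le k\le d$ and every continuous $\chi$,*

$$m_{k-1}(\chi)=\frac NH\,m_k(\chi\alpha_{j_k})+o(Q_{k-1}).$$

**Proof.** For every admissible $\lambda$ that has a regular set, fix one such set and apply Lemma 4.2.

By parts (b) and (c), the elements in $U$ with an atypical response have $\mu_k$-measure at most $CN^{d-2\varepsilon}(L/N)^n\ell^k$. Summation over the net gives $O(N^{2d-k-\varepsilon})$. By this bound and Lemma 5.2, the bad or atypical elements contribute $o(Q_{k-1})$ to the integral term in Lemma 5.1.

Consider a good element with a typical response and position $c$. We claim that, uniformly,

$$\Xi=\frac{a(\lambda)\lambda_j+O(\sqrt\varepsilon)}H,\qquad j=j_k.\tag{5}$$

By Lemma 4.2(a), the condition $c-u_l\notin D$ holds if $\lambda\cdot u_l>E_1/N$, and fails if $\lambda\cdot u_l<-E_1/N$. Also, $|\lambda\cdot(c-w)|\le E_1/N$ for $w\in\partial D$ within $K$ of $c$. Hence $\tilde p(c,c-w)=p(\lambda,c-w)+o(1)$.

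In the ball of radius $K+1$ about $c$, the graph that carries $\sigma$ and the hyperplane $c+\lambda^\perp$ are within $\ell=o(1)$ of each other in the direction $e_j$. Projection of that hyperplane along $e_j$ has Jacobian $\lambda_j$. Therefore

$$\int\tilde p(c,c-w)\,\sigma(dw)=\lambda_ja(\lambda)+o(1).$$

By Lemma 4.2(b), the part of $U\cap\partial D$ in a single set $D(s')$ lies within $C\ell$ of an $n$-dimensional convex set of diameter $CL$. Its $\sigma$-measure is at most $CL^n\ell^d$. The exceptional responses in Lemma 4.2(c) thus carry $\sigma$-measure $O(N^{-\varepsilon})$. For all other responses, the denominator in $\Xi$ is $(1+O(\sqrt\varepsilon))H$. This proves (5).

Take $\chi\equiv1$ first. Downward induction from $m_d(1)\le CN^d$ gives $m_k(1)=O(Q_k)$. For general $\chi$, (R4) gives $|c/N-\zeta(\lambda)|\le2\varepsilon$. So $a(\lambda)\lambda_j$ may be replaced by $\alpha_j(c/N)$, with an error that tends to zero with $\varepsilon$. Since the $m_k$ do not depend on $\varepsilon$, letting $\varepsilon\to0$ gives the result. □

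## 5.5 The Area of the Front

**Lemma 5.4 (The Last Level)** *For $I\in\mathcal I$, let $\chi_I$ be continuous and supported in $\operatorname{int}X_0\times\mathbb R^q$. Suppose that $\chi_I(x(\lambda),\zeta(\lambda))=w_I(x(\lambda))\,\gamma(\lambda)$ on $\Lambda_1$, with the same function $\gamma$ for all $I$. Then*

$$N^{-d}\sum_Im_d^I(\chi_I)\longrightarrow\int_{\Lambda_1}\gamma(\lambda)\,(\lambda\cdot\mathbf 1)\det M(\lambda)\,d\lambda .$$

**Proof.** For $b\in\mathbf 1^\perp$, let $c_N(b)$ be the point of $\partial D$ above $Nb$. Almost surely, for almost every $b$, it lies in only one $D(s)$. Indeed, the area shared by $\partial D(s)$ and $\partial D(s')$ depends only on $z(s)-z(s')$, which has a density, so Fubini's theorem applies. Elements belonging to different sets $I$ overlap only where some $t_l=0$, which is a set of area zero.

By (3), the left-hand side is the expected integral over $b$ of $\sqrt q\,\chi_I(x,c_N(b)/N)/w_I(x)$. Here the integrand is zero if $c_N(b)$ is not the position of an element. It is bounded and has bounded support.

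By the strong law for random compact sets ([15]), the normalized sums of the sets $V(\omega^i)$ converge almost surely to $\mathbb E\operatorname{conv}V$ in Hausdorff distance. Hence $c_N(b)/N$ converges to the boundary point above $b$ of $G+\mathbb E\operatorname{conv}V$.

Positions of elements, divided by $N$, are within $o(1)$ of the attainable set. So the integrand eventually vanishes unless the limit is $\zeta(\lambda)$ for some $\lambda\in\Lambda$. The boundary of $\Lambda$ corresponds to a null set of $b$, so assume that $\lambda>0$.

Since $\zeta$ is injective, the weights of $c_N(b)$ converge to $\lambda$. Write $c_N(b)=z(s)+N\varphi(x)+t$. By (4), $x\to x(\lambda)$ and $t$ stays bounded. If $x(\lambda)\notin\operatorname{int}X_0$, the integrand tends to zero.

Otherwise, a normal $\nu\ge0$ of $G$ at $\varphi(x)+t/N$ satisfies $B(x)^T\nu=0$ and $\nu\cdot t=0$. It is a nonnegative combination of the $\nu_I(x)$, so $t$ vanishes on some $I\in\mathcal I$. Thus $c_N(b)$ is eventually the position of an element, and the integrand tends to $\sqrt q\,\gamma(\lambda)$.

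Finally, $db=q^{-1/2}(\lambda\cdot\mathbf 1)\det M(\lambda)\,d\lambda$ by Lemma 2.1. Dominated convergence gives the result. □

**Proof of Theorem 3.1.** On $\Lambda_1$, put $\vartheta_I:=w_I\prod_{i\in I}\lambda_i/W$, and extend these functions so that their sum remains one. Level 0 does not depend on $I$. Applying Lemma 5.3 $d$ times for each $I$ gives

$$m_0(\chi)=\sum_Im_0(\chi\vartheta_I)=\Big(\frac NH\Big)^d\sum_Im^I_d\Big(\chi\vartheta_I\prod_{j\notin I}\alpha_j\Big)+o(Q_0).$$

On the front, the last test function equals $w_I\gamma$ with $\gamma=\chi\,a^d\lambda_1\cdots\lambda_q/W$. By Lemma 5.4, the last sum is $N^d(\int_\Lambda\chi\kappa\,d\lambda+o(1))$. Since $N^2/H=\pi^2N^2/(6d\log N)$, the theorem follows. □

# 6 Finite Design Sets

Now let $X$ be finite, and drop Assumption B. For each $x$, define $\zeta_x$ and $\kappa_x$ from $V(x,\cdot)$ as in the case $n=0$. Put

$$\mathcal K_x:=\mathbb E\operatorname{conv}V(x,\omega)+\mathbb R^q_+,\qquad\Lambda_x:=\{\lambda\in\Lambda\mid\zeta_x(\lambda)\notin\mathcal K_{x'}\text{ for all }x'\ne x\}.$$

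**Theorem 6.1 (Total Count for a Finite Design Set)** *Let $q\ge2$, and let $V(x,\cdot)$ satisfy Assumption A for each $x\in X$. Suppose that, for all $x'\ne x$, we have $\zeta_x(\lambda)\notin\partial\mathcal K_{x'}$ for almost every $\lambda$. Then, for each $x\in X$,*

$$\lim_{N\to\infty}\Big(\frac{6(q-1)\log N}{\pi^2N^2}\Big)^{q-1}\mathbb E|\mathcal P_N(x)|=\int_{\Lambda_x}\kappa_x(\lambda)\,d\lambda .$$

**Proof.** Fix $x$, and apply Sections 4 and 5 to this design alone. Add to Definition 4.1 the requirement that, for every $x'$, the set $N^{-1}\sum_{i\in A}V(x',\omega^i)+\mathbb R^q_+$ is within Hausdorff distance $\varepsilon$ of $\mathcal K_{x'}$. This holds whp, by Hoeffding's inequality for the support functions on a finite net and the Shapley–Folkman lemma. Lemmas 5.1 and 5.2 are unchanged, so the bad elements of level 0 have expected number $o(Q_0)$.

A good element is dominated by a solution with design $x'$ if $c/N$ is more than $2\varepsilon$ from the complement of $\mathcal K_{x'}$. It is not so dominated if $c/N$ is more than $2\varepsilon$ from $\mathcal K_{x'}$. Its indicator of Pareto optimality therefore lies between two continuous functions of $c/N$ that agree outside the $3\varepsilon$-neighborhood of $\bigcup_{x'\ne x}\partial\mathcal K_{x'}$. Apply Theorem 3.1 to both, and let $\varepsilon\to0$. □

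# 7 Summary, Conclusions and Future Research

Our first contribution is an exact asymptotic formula for the expected number of Pareto optimal responses of a sampled multiobjective SMPEC, under Assumptions A and B and integrated over nondegenerate designs. The formula shows that each continuous design variable removes a factor $N^2/\log N$. It also shows that the mean distribution of the sampled solutions converges to a measure on the true front with an explicit density. Our second contribution is the corresponding total count for finite design sets, where additivity is not needed.

Several questions remain open. We have not treated a continuous design that changes the differences between the outcomes, the case $n\ge q-1$, or discontinuous densities. Our results concern expectations, and we have not proved that the count concentrates about its mean.
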